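# A Short Proof That the Gaussian Bethe Free Energy Is Bounded Below over the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate inference in continuous Markov random fields often minimizes the Bethe free energy, which can be unbounded below even for a Gaussian model. Xiong et al. (2019) proved that, in the Gaussian case, a lower bound exists once the beliefs are required to be marginals of a single joint distribution. Their proof uses covariance matrices, a trace inequality, and a maximum entropy theorem. A later generalization by Chen et al. (2020) uses Lagrange duality. In this work, we obtain the theorem from one pointwise bound on the model density and the nonnegativity of relative entropy. The argument gives an explicit constant and also proves the generalization.

## 1 INTRODUCTION

Markov random fields (MRFs) describe a joint distribution through local interactions on a graph. Exact inference is usually intractable, and a standard alternative is to minimize the Bethe free energy (BFE) over a family of approximate marginals, called beliefs (Yedidia et al., 2005). With continuous variables, this problem may have infimum $-\infty$, in which case its value says nothing about the partition function.

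Xiong et al. (2019) showed that Gaussian MRFs are free of this defect when the beliefs come from a joint distribution with finite first and second moments. This is the main theoretical guarantee for their one-shot inference method. Chen et al. (2020) extended it to all models whose density is at most a constant times a product of univariate densities. Both arguments relax the BFE to a second optimization problem, which must then be bounded in turn.

In this work, we show that the second problem can be skipped. When the product bound of Chen et al. is substituted directly into the BFE, every term that depends on the beliefs becomes a relative entropy. The resulting proof has the following features:

- It consists of two displayed inequalities. Its only lemma is Gibbs' inequality, which the original proof already needs in order to discard the mutual information terms.
- It covers every model and every set of beliefs in the original theorem, and it gives the constant that the original proof yields when each of its steps is optimized.
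- It carries over to hybrid models, larger cliques, reweighted entropies, and beliefs without moments.

The boundedness statements and the product condition belong to the authors above. The contribution here is the shorter proof.

## 2 MARKOV RANDOM FIELDS

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a graph with $\mathcal{V}=\{1,\dots,n\}$. A pairwise MRF on $\mathcal{G}$ is a probability density

$$p(x)=\frac{1}{\mathcal{Z}}\prod_{i\in\mathcal{V}}\phi_i(x_i)\prod_{(i,j)\in\mathcal{E}}\psi_{ij}(x_i,x_j), \tag{1}$$

with nonnegative potentials $\phi_i,\psi_{ij}$ and partition function $\mathcal{Z}\in(0,\infty)$. In a Gaussian MRF, the log-potentials are polynomials of degree at most two, and

$$p(x)=\sqrt{\frac{\det J}{(2\pi)^n}}\;\exp\Big(-\tfrac12(x-m)^TJ(x-m)\Big)$$

for a mean $m\in\mathbb{R}^n$ and a positive definite precision matrix $J$.

For probability densities $a$ and $b$ with respect to the same measure, we write $\mathbf{D}(a\,\|\,b)=\int_{\{a>0\}}a\log(a/b)$ for the relative entropy. The integrand is $+\infty$ where $b=0$.

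### 2.1 BETHE FREE ENERGY

Beliefs are probability densities $b_i$ on the nodes and $b_{ij}$ on the edges. They lie in the *local marginal polytope* if each $b_{ij}$ has marginals $b_i$ and $b_j$. Their BFE is

$$\begin{aligned}\mathcal{F}(b)=&-\sum_{i\in\mathcal{V}}\mathbb{E}_{b_i}[\log\phi_i]-\sum_{(i,j)\in\mathcal{E}}\mathbb{E}_{b_{ij}}[\log\psi_{ij}]\\&+\sum_{i\in\mathcal{V}}\mathbb{E}_{b_i}[\log b_i]+\sum_{(i,j)\in\mathcal{E}}\mathbf{D}(b_{ij}\,\|\,b_ib_j).\end{aligned} \tag{2}$$

The beliefs lie in the *marginal polytope* if they are the marginal densities $q_i,q_{ij}$ of one random vector $X\sim q$. The joint distribution $q$ need not itself have a density. For such beliefs, the first line of (2) is a sum of expectations under $q$. These are finite when $p$ is Gaussian and $q$ has finite second moments, and adding them using (1) gives

$$\mathcal{F}(q)=-\log\mathcal{Z}-\mathbb{E}_q[\log p(X)]+\sum_{i\in\mathcal{V}}\mathbb{E}_q[\log q_i(X_i)]+\sum_{(i,j)\in\mathcal{E}}\mathbf{D}(q_{ij}\,\|\,q_iq_j). \tag{3}$$

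The choice of polytope matters. Cseke and Heskes (2011, Theorem 1) considered connected Gaussian models scaled so that $J=I+R$, where $R$ has zero diagonal. They proved that (2) is unbounded below over locally consistent Gaussian beliefs if the entrywise absolute value of $R$ has spectral radius greater than one.

Over the marginal polytope, Xiong et al. (2019, Theorem 1) established boundedness in six steps. They discard the edge divergences, expand the energy in the mean and covariance $\Sigma$ of $q$, and bound the resulting quadratic in the mean. They then apply a separately proved trace inequality, $\mathrm{Tr}[J\Sigma]\ge\lambda\,\mathrm{Tr}[\Sigma]$, where $\lambda$ is the smallest eigenvalue of $J$. Finally, they use the fact that Gaussians maximize entropy at a given variance, and bound the function $\lambda s-\log s$ over $s>0$.

The work closest to ours is that of Chen et al. (2020, Theorem 1 of the arXiv version). They showed that the BFE is bounded below over all joint densities if $\sup_x p(x)/\prod_i g_i(x_i)<\infty$ for some univariate densities $g_i$, and they noted that Gaussians meet this condition. As they outline it, their proof builds a lower bound on the BFE that is convex in $q$, and then shows that bound to be finite by Lagrange duality. Our comparison with their proof is based on that outline, not on its full details.

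## 3 COMPARISON WITH AN INDEPENDENT MODEL

The textbook proof of the maximum entropy theorem compares a density, through relative entropy, with the Gaussian that has the same moments (Cover and Thomas, 2006, Section 8.6). That Gaussian changes with $q$, so a proof that uses it must track the moments of $q$ and optimize over them afterwards. We instead compare each $q_i$ with a Gaussian determined by the model alone.

### 3.1 BOUNDEDNESS IN GAUSSIAN MODELS

The following is the theorem of Xiong et al. (2019), with the constant made explicit.

**Theorem 1.** *Let $p$ be a Gaussian MRF whose precision matrix $J$ has smallest eigenvalue $\lambda>0$. If the beliefs are the marginals of a joint distribution $q$ with finite first and second moments, then*

$$\mathcal{F}(q)\ \ge\ -\log\mathcal{Z}-\frac12\log\frac{\det J}{\lambda^n}.$$

*In particular, the BFE is bounded below over all such beliefs, including those given by Gaussian mixtures.*

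*Proof.* Let $g_i$ be the density of $\mathcal{N}(m_i,1/\lambda)$, and let $C=\sqrt{\det J/\lambda^n}$. Since $y^TJy\ge\lambda\|y\|^2$ for all $y$, every $x\in\mathbb{R}^n$ satisfies

$$p(x)\ \le\ \sqrt{\frac{\det J}{(2\pi)^n}}\;e^{-\lambda\|x-m\|^2/2}\ =\ C\prod_{i\in\mathcal{V}}g_i(x_i). \tag{4}$$

The functions $\log p$ and $\log g_i$ are quadratic, so their expectations under $q$ are finite. We may therefore substitute (4) into (3) and pair each $-\log g_i$ with $\log q_i$:

$$\mathcal{F}(q)\ \ge\ -\log(C\mathcal{Z})+\sum_{i\in\mathcal{V}}\mathbf{D}(q_i\,\|\,g_i)+\sum_{(i,j)\in\mathcal{E}}\mathbf{D}(q_{ij}\,\|\,q_iq_j). \tag{5}$$

Both sums are nonnegative by the following classical fact, whose short proof is recalled in Appendix A.

**Lemma 2** (Gibbs' inequality). *For any probability densities $a$ and $b$, the integral $\mathbf{D}(a\,\|\,b)$ is well defined and lies in $[0,\infty]$.*

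Hence $\mathcal{F}(q)\ge-\log(C\mathcal{Z})$. □

No finiteness assumption on the entropies is needed. Indeed, $\mathbb{E}_q[\log q_i]=\mathbf{D}(q_i\,\|\,g_i)+\mathbb{E}_q[\log g_i]$, so every term of (3) lies in $(-\infty,\infty]$.

The bound is attained at $q=p$ when $J=\lambda I$. It also matches the longer proof. Under the normalization $\mathcal{Z}p(x)=\exp(-\frac12x^TJx+h^Tx)$ used by Xiong et al., it reads

$$\mathcal{F}(q)\ \ge\ -\frac12h^TJ^{-1}h-\frac n2\log\frac{2\pi}{\lambda},$$

which is the value of their final estimate at the optimal mean $J^{-1}h$ and optimal variances $\Sigma_{ii}=1/\lambda$.

### 3.2 BOUNDEDNESS IN GENERAL MODELS

The same substitution proves the theorem of Chen et al. (2020). Let each variable be continuous or discrete, with densities taken with respect to Lebesgue or counting measure accordingly. Let $p=\mathcal{Z}^{-1}\prod_{c\in\mathcal{C}}\psi_c$ factor over a collection $\mathcal{C}$ of subsets of $\mathcal{V}$. For weights $\rho_c\ge0$, and with $0\cdot\infty=0$, set

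$$\mathcal{F}_\rho(q)=-\log\mathcal{Z}+\mathbb{E}_q\left[\log\frac{\prod_i q_i(X_i)}{p(X)}\right]+\sum_{c\in\mathcal{C}}\rho_c\,\mathbf{D}\Big(q_c\,\Big\|\,\prod_{i\in c}q_i\Big). \tag{6}$$

The choice $\rho\equiv1$ gives the BFE, and other choices give its reweighted variants. The energy and the node entropies are placed under one expectation so that (6) still makes sense when they diverge separately.

**Theorem 3.** *Suppose that $p(x)\le C\prod_i g_i(x_i)$ for all $x$, where $C<\infty$ and each $g_i$ is a probability density. Then, for every joint distribution $q$ with marginal densities $q_i$ and $q_c$, the expression (6) is well defined and $\mathcal{F}_\rho(q)\ge-\log(C\mathcal{Z})$.*

*Proof.* With probability one under $q$, we have $0<q_i(X_i)<\infty$ for all $i$, and so

$$\log\frac{\prod_i q_i(X_i)}{p(X)}\ \ge\ -\log C+\sum_{i\in\mathcal{V}}\log\frac{q_i(X_i)}{g_i(X_i)}.$$

By Lemma 2, each summand on the right has a well-defined expectation in $[0,\infty]$. The expectation in (6) therefore exists and is at least $-\log C$. The clique terms are nonnegative by the same lemma. □

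Together with (4), this removes the moment assumption from Theorem 1 when the BFE is read as in (6). It can also improve the constant. Let $\Lambda$ be any positive definite diagonal matrix such that $J-\Lambda$ is positive semidefinite. The computation in (4), with $g_i$ the density of $\mathcal{N}(m_i,1/\Lambda_{ii})$, then gives $C=\sqrt{\det J/\det\Lambda}$.

## 4 DISCUSSION

We have shown that the Gaussian BFE is bounded below over the marginal polytope because it is at least a constant plus a sum of relative entropies. The proof computes no moments of the beliefs and solves no auxiliary primal or dual problem.

It also shows where the joint distribution is needed. Inequality (4) involves all $n$ variables at once, and it can be integrated because (3) expresses the energy as an expectation under one probability measure. Beliefs that are only locally consistent need not supply such a measure, which leaves room for the unboundedness found by Cseke and Heskes (2011).

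## References

Y. Chen, Y. Yang, S. Natarajan, and N. Ruozzi. Lifted hybrid variational inference. In *Proceedings of the Twenty-Ninth International Joint Conference on Artificial Intelligence (IJCAI)*, pages 4237–4244, 2020. arXiv:2001.02773.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

B. Cseke and T. Heskes. Properties of Bethe free energies and message passing in Gaussian models. *Journal of Artificial Intelligence Research*, 41:1–24, 2011.

H. Xiong, Y. Guo, Y. Yang, and N. Ruozzi. One-shot marginal MAP inference in Markov random fields. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence (UAI)*, 2019.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.

## A PROOF OF LEMMA 2

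On the set $\{a>0\}$, the inequality $\log t\le t-1$ at $t=b/a$ gives $a\log(a/b)\ge a-b$. The right side is integrable, so $\mathbf{D}(a\,\|\,b)$ is well defined, and $\mathbf{D}(a\,\|\,b)\ge1-\int_{\{a>0\}}b\ge0$. □
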